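# The Sample Complexity of Gradient-Dominated Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to minimize a smooth risk $F$ satisfying the Polyak–Łojasiewicz (PL) inequality, when the learner receives each sampled loss as an entire function and has unlimited computation. Suppose that the condition number $\kappa=L/\mu$ exceeds an absolute constant, the initial gap is $\Delta$, and the gradient variance is at most $\sigma^2+\rho\|\nabla F\|^2$ with $\rho\ge1$. We prove that the dimension-free sample complexity of reaching excess risk $\varepsilon$ is

$$
\Theta\Big(\kappa\rho\log\frac{\Delta}{\varepsilon}+\frac{\kappa\sigma^2}{\mu\varepsilon}\Big).
$$

Thus one-pass stochastic gradient descent is minimax optimal among all estimators, up to absolute constants, and PL risks are statistically harder than strongly convex ones by a factor of $\kappa$. We derive this from a *general sample complexity theorem*, which also gives the optimal rate for every Łojasiewicz exponent between one and two.

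## 1. Introduction

In statistical learning, the goal is to minimize a risk $F(x)=\mathbb E f(x)$ using independent draws of the loss $f$. When $F$ is not convex, a common substitute for convexity is the *PL inequality* $\|\nabla F\|^2\ge2\mu(F-\inf F)$ (Polyak, 1963). Suppose also that $F$ is $L$-smooth and that the gradient variance is at most $\sigma^2+\rho\|\nabla F\|^2$. Then *stochastic gradient descent* (SGD) reduces the excess risk from $\Delta$ to $\varepsilon$ using

$$
O\Big(\kappa(1+\rho)\log\frac{\Delta}{\varepsilon}+\frac{\kappa\sigma^2}{\mu\varepsilon}\Big),\qquad \kappa=L/\mu, \tag{1}
$$

samples (Karimi et al., 2016; Vaswani et al., 2019; Khaled and Richtárik, 2023).

The factor $\kappa$ could be a defect of the algorithm. For strongly convex risks, the leading term is only $\sigma^2/(\mu\varepsilon)$ (Ghadimi and Lan, 2012). Moreover, SGD evaluates each loss at one point, whereas a learner usually knows the loss everywhere. For convex losses, that knowledge can reduce a polynomial dependence on smoothness to a logarithmic one (Foster et al., 2019).

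Existing lower bounds do not decide the matter. Those that contain $\kappa$ count evaluations of derivatives, and so say nothing about estimators that reuse their data freely. To our knowledge, the bounds available for arbitrary estimators come from convex problems, such as mean estimation, and lack this factor.

This article shows that no estimator improves on (1). The idea is to hide a long vector of signs, of which each sample reveals a random subset. The minimizer encodes this vector at a sequence of doubling magnifications. Each magnification costs the risk only as much as one gradient step. The last ones, however, are sensitive to the exponentially small fraction of signs that remain unseen.

We make three contributions. First, we characterize the sample complexity under a general gradient domination condition and derive the PL and Łojasiewicz rates from it (Section 3). Second, we construct risks that are highly sensitive to a hidden parameter while remaining smooth and gradient dominated (Section 4). Third, we give sampled losses for these risks whose variance does not grow with the number of magnifications, so that no logarithmic factor is lost (Section 5). Section 6 discusses earlier work.

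## 2. Background

An *instance* is a distribution over continuously differentiable functions $f:\mathbb R^d\to\mathbb R$. Its risk is $F=\mathbb Ef$, with $\nabla F=\mathbb E\nabla f$ and $F^\star=\inf F$. We assume that $\nabla F$ is $L$-Lipschitz, that $F(0)-F^\star\le\Delta$, and that for all $x$,

$$
\|\nabla F(x)\|\ge g\big(F(x)-F^\star\big), \tag{2}
$$

$$
V(x):=\mathbb E\|\nabla f(x)-\nabla F(x)\|^2\le\sigma^2+\rho\|\nabla F(x)\|^2. \tag{3}
$$

The case $\sigma=0$ is known as *strong growth*. The *profile* $g$ vanishes at zero and is positive elsewhere. We call it *admissible* if

$$
g(t)/\sqrt t\ \text{ is nondecreasing},\qquad g(t)/t\ \text{ is nonincreasing},\qquad g(t)^2\le c_0Lt,
$$

where $c_0$ is a small absolute constant. Up to the value of $c_0$, the last condition is forced by smoothness, which gives $\|\nabla F\|^2\le2L(F-F^\star)$. An admissible profile is subadditive and satisfies

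$$
\sqrt k\,g(t)\le g(kt)\le k\,g(t)\qquad(k\ge1). \tag{4}
$$

An *estimator* is any measurable, possibly randomized, map from $n$ independent losses to a point $\hat x$. This is the global oracle model of Foster et al. (2019). The *sample complexity* $n^\star(\varepsilon)$ is the least $n$ such that, in every finite dimension, some estimator achieves $\mathbb EF(\hat x)-F^\star\le\varepsilon$ on all instances.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Norms are Euclidean or operator norms.

## 3. Sample Complexity under Gradient Domination

### 3.1 General Sample Complexity Theorem

Our main result expresses the sample complexity as an integral over levels of the excess risk.

**Theorem 1 (General Sample Complexity Theorem).** *For every admissible $g$, all $\rho,\sigma\ge0$ and $0<\varepsilon\le c_0\Delta$,*

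$$
cL\int_\varepsilon^\Delta\Big(\frac{\rho}{g(t)^2}+\frac{\sigma^2}{g(t)^4}\Big)dt
\;\le\; n^\star(\varepsilon)\;\le\;
CL\int_\varepsilon^\Delta\Big(\frac{1+\rho}{g(t)^2}+\frac{\sigma^2}{g(t)^4}\Big)dt .
$$

*The upper bound is attained by one-pass minibatch SGD.*

The bounds match when $\rho\ge1$, and also whenever the $\sigma$ term dominates. Some such proviso is necessary, since without noise one sample determines the minimizers.

The lower bound rests on the following proposition, which we prove in Sections 4 and 5.

**Proposition 2 (Hard Instances).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\nu>0$, and let $\lambda_1,\dots,\lambda_T>0$ satisfy $\frac34\lambda_j\le\lambda_{j+1}\le\lambda_j$ for $j<T$. Put $\lambda_{T+1}=0$ and $\Lambda_j=\sum_{i\ge j}\lambda_i^2$. There is a finite family of loss distributions, in a common finite dimension, such that:*

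1. *Each risk is $C_1$-smooth, with $F^\star=0$ and $F(0)\le C_1\Lambda_1$.*
2. *For every $x$ there is $J\le T+1$ with $\lambda_J\le C_1\|\nabla F(x)\|$ and $F(x)\le C_1(\Lambda_J+\|\nabla F(x)\|^2)$.*
3. *For every $x$, $V(x)\le C_1\nu\min\{\|\nabla F(x)\|^2,\lambda_1^2\}$.*
4. *On a uniformly random member of the family, every estimator using $n$ samples satisfies, with probability at least $1/4$,*

$$
F(\hat x)\ge C_1^{-1}\sum_{j\ge C_1+n/\nu}\lambda_j^2 .
$$

**Proof of Theorem 1.** We start with the upper bound, taking $F^\star=0$. Fix a level $a>0$. A step of size $1/L$ along the average of $b=1+\lceil2\rho+4\sigma^2/g(a)^2\rceil$ fresh gradients gives

$$
\mathbb EF(x^+)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{V(x)}{2Lb}
\le F(x)-\frac{\|\nabla F(x)\|^2}{4L}+\frac{g(a)^2}{8L}.
$$

Admissibility implies $g(t)^2\ge g(a)^2(t-a)/a$ for all $t\ge0$. Hence

$$
\mathbb EF(x^+)-\tfrac32a\le\Big(1-\frac{g(a)^2}{4La}\Big)\Big(F(x)-\tfrac32a\Big).
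$$

Thus $\lceil8La/g(a)^2\rceil$ steps reduce the expected risk from at most $4a$ to at most $2a$. We use $a=\Delta/4,\Delta/8,\dots$ until $2a\le\varepsilon$. By (4), the total number of samples is at most a constant times the stated integral.

For the lower bound, note that rescaling $x$ multiplies $L$, $g^2$ and $\sigma^2$ by a common factor and leaves the claim unchanged. We may therefore assume $L=C_1$. Put $B=2C_1^2$ and $\varepsilon'=6C_1\varepsilon$, and fix $t_0\in[2\varepsilon',\Delta/C_1]$. This interval is nonempty for small $c_0$. Define

$$
\lambda_j=B\,g(t_{j-1}),\qquad t_j=t_{j-1}-\lambda_j^2,
$$

stopping at the first $T$ with $t_T\le\varepsilon$. For small $c_0$ we have $t_j\ge\frac34t_{j-1}$, so by (4) these scales are allowed in Proposition 2. Since $\Lambda_j=t_{j-1}-t_T$, the resulting risks have $F(0)\le\Delta$. They also satisfy (2), because

$$
g(F)\le g(C_1\Lambda_J)+g(C_1\|\nabla F\|^2)
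\le\frac{C_1\lambda_J}{B}+C_1\sqrt{c_0}\,\|\nabla F\|\le\|\nabla F\|.
$$

Let $M$ be the first index with $t_M<\varepsilon'$. Then $\Lambda_M\ge5C_1\varepsilon$. By part 4, every estimator with $C_1+n/\nu\le M$ has expected risk above $\varepsilon$ on some member of the family.

Each interval $[t_j,t_{j-1}]$ contributes at most $\lambda_j^2/g(t_j)^2\le2B^2$ to $\int g^{-2}$, so

$$
2B^2M\ge\int_{\varepsilon'}^{t_0}\frac{dt}{g(t)^2}\ge\frac{\log2}{c_0C_1}.
$$

In particular, $M\ge2C_1$ for small $c_0$. Whenever $\nu$ is chosen so that (3) holds, we obtain

$$
n^\star(\varepsilon)\ge c\,\nu\int_{\varepsilon'}^{t_0}\frac{dt}{g(t)^2}.
$$

If $\rho>0$, take $t_0=\Delta/C_1$ and $\nu=\rho/C_1$. By (4), extending the integral to $[\varepsilon,\Delta]$ changes it by a constant factor. This gives the first term.

If $\sigma>0$, take $t_0=2\varepsilon'$ and $\nu=\sigma^2/(C_1\lambda_1^2)\asymp\sigma^2/g(\varepsilon)^2$. This gives $n^\star(\varepsilon)\ge c\sigma^2\varepsilon/g(\varepsilon)^4$. The second term follows because (4) implies $\int_\varepsilon^\infty g^{-4}\le\varepsilon/g(\varepsilon)^4$. ∎

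### 3.2 Special Cases

We now specialize the theorem to the two most common profiles.

**Corollary 3 (PL Risks).** *Let $g(t)^2=2\mu t$, $\kappa\ge2/c_0$ and $\varepsilon\le c_0\Delta$. If $\rho\ge1$ or $\sigma^2\ge\mu\varepsilon\log(\Delta/\varepsilon)$, then*

$$
n^\star(\varepsilon)\asymp\kappa\rho\log\frac\Delta\varepsilon+\frac{\kappa\sigma^2}{\mu\varepsilon}.
$$

**Corollary 4 (Łojasiewicz Risks).** *Let $1\le\alpha<2$, $\tau,\sigma>0$ and $g(t)=\min\{(t/\tau)^{1/\alpha},\sqrt{c_0Lt}\}$. For all sufficiently small $\varepsilon$,*

$$
n^\star(\varepsilon)\asymp L\sigma^2\tau^{4/\alpha}\,\varepsilon^{-(4-\alpha)/\alpha}.
$$

**Proof of both corollaries.** The profiles are admissible, and the claims follow by evaluating the integrals in Theorem 1. ∎

Under strong growth, Corollary 3 says that the best possible risk guarantee decays as $\exp(-\Theta(n/(\kappa\rho)))$. For $\alpha=1$, Corollary 4 gives the rate $\varepsilon^{-3}$.

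The same instances also apply when (2) is dropped and the goal is a small gradient.

**Corollary 5 (Stationary Points).** *If $\varepsilon^2\le cL\Delta$, then guaranteeing $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ under $V\le\sigma^2$ requires $c\Delta L\sigma^2/\varepsilon^4$ samples.*

**Proof.** Normalize $L=C_1$. Take every scale equal to $\lambda=9C_1^2\varepsilon$, with $T=\lfloor\Delta/(C_1\lambda^2)\rfloor\ge4C_1$ and $\nu=\sigma^2/(C_1\lambda^2)$. Part 2 of Proposition 2 gives $F\le2C_1^3T\|\nabla F\|^2$. If $n\le\nu T/4$, part 4 gives $F(\hat x)\ge T\lambda^2/(2C_1)$ with probability at least $1/4$. On that event, $\|\nabla F(\hat x)\|\ge4.5\,\varepsilon$. ∎

## 4. A Hard Risk

We first build a target risk $F^\circ$. The losses of Section 5 will have a mean arbitrarily close to it.

### 4.1 Encoding at Many Magnifications

We need to place a large ball inside a unit sphere while preserving its local geometry. The next lemma is proved in the Appendix. Primes on maps denote derivatives.

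**Lemma 6 (Encoding).** *There is an absolute $r_0\in(0,1)$ such that the following exist for all $D,R\ge1$: a smooth map $\phi$ from $\mathbb R^D$ to the unit sphere of some $\mathbb R^{D'}$, an open set $U\subset\mathbb R^{D'}$, a smooth decoder $\pi:U\to\mathbb R^D$ with $\|\pi\|\le5R$, and a smooth cutoff $\zeta:\mathbb R^{D'}\to[0,1]$ with compact support in $U$. They satisfy:*

1. *Every $\phi'(y)$ is an isometry, and the derivatives of $\phi,\pi,\zeta$ of orders one to three have norm at most $C$.*
2. *If $\|y\|,\|\tilde y\|\le R$, then $\|\phi(y)-\phi(\tilde y)\|^2\ge\frac12\min\{1,\|y-\tilde y\|^2\}$.*
3. *If $\|y\|\le R$, then $\pi(\phi(y))=y$, $\pi'(\phi(y))=\phi'(y)^\top$, and $\zeta=1$ within distance $r_0$ of $\phi(y)$.*

Take $R=2^T$ and a large $D$, to be chosen last. The hidden parameter is $s\in\{-1,1\}^D$. For an absolute integer $j_0\ge1$, put

$$
u=s/\sqrt D,\qquad \gamma_j=2^{j-j_0},\qquad v_j=\phi(\gamma_ju).
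$$

The variable $x=(x_1,\dots,x_T)$ has blocks in $\mathbb R^{D'}$, and the minimizer will be $x^\star=(\lambda_jv_j)_j$. We write $z_j=x_j/\lambda_j$ and $\ell_j=\|z_j-v_j\|$. Products with $\zeta$ are extended by zero outside $U$.

The *doubling map* $A(z)=\zeta(z)\phi(2\pi(z))$ does not depend on $s$. Its first three derivatives are bounded by $C$, and $A(v_{j-1})=v_j$.

For $z_j\in U$, define

$$
S_j=\|z_j-\phi(\pi(z_j))\|^2+\|\pi(z_j)-\gamma_ju\|^2 .
$$

Since $\phi$ is 1-Lipschitz, $\ell_j^2\le2S_j$. The map $z\mapsto(z-\phi(\pi(z)),\,\pi(z)-\gamma_ju)$ vanishes at $v_j$, has an isometric derivative there, and has bounded second derivative. Hence, near $v_j$,

$$
S_j=\ell_j^2+O(\ell_j^3),\qquad \nabla_{z_j}S_j=2(z_j-v_j)+O(\ell_j^2).
$$

We fix an absolute $r\le r_0/3$ such that

$$
S_j\le2\ell_j^2\quad\text{and}\quad\langle\nabla_{z_j}S_j,z_j-v_j\rangle\ge\ell_j^2\qquad\text{whenever }\ell_j\le2r. \tag{5}
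$$

### 4.2 The Chain

With $\psi(t)=(1-t/r^2)_+^4$, define

$$
w_j=\zeta(z_j)\psi(S_j),\qquad p_j=1-e^{-\|z_j-A(z_{j-1})\|^2},\qquad q_j=(\|z_j\|-2)_+ .
$$

For the first block, we set $w_0=1$ and read $A(z_0)$ as $\phi(0)$. The target risk is

$$
F^\circ(x)=\sum_{j=1}^T\lambda_j^2\Big[(1-w_j)(K+w_{j-1}p_j)+q_j^2\Big], \tag{6}
$$

where $K\ge2$ is an absolute constant. Once block $j-1$ is nearly correct, $p_j$ draws block $j$ toward $v_j$. The term $1-w_j$ then removes the error that doubling has amplified.

Let $a_j=\|\nabla_{z_j}w_j\|$. Let $J=J(x)$ be the first index with $\ell_J>r/2$, or $T+1$ if there is none.

**Lemma 7 (Gradient Domination).** *For suitable absolute $K$ and $j_0$, the function $F^\circ$ is $C$-smooth and $F^\circ(x)\asymp\|x-x^\star\|^2$. Moreover,*

$$
\sum_j\lambda_j^2a_j^2+\sum_{j<J}\lambda_j^2\ell_j^2+\lambda_J^2\le C\|\nabla F^\circ\|^2,
\qquad F^\circ\le C\big(\Lambda_J+\|\nabla F^\circ\|^2\big). \tag{7}
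$$

*In particular, $\|x-x^\star\|^2\le CT\|\nabla F^\circ(x)\|^2$.*

**Proof.** Wherever $w_j>0$, we have $\ell_j<2r$ and $\zeta=1$ locally. Thus (5) gives

$$
1-w_j\asymp\min\{1,\ell_j^2\},\qquad
w_j\ell_j\le|\psi'(S_j)|\,\ell_j\le a_j\le C,\qquad
\langle\nabla_{z_j}w_j,z_j-v_j\rangle\le0. \tag{8}
$$

Here and below, $\psi'(S_j)$ is read as zero outside $U$. We also have $w_j\ge1/16$ when $\ell_j\le r/2$.

Since $\min\{1,\ell_j^2\}+q_j^2\asymp\ell_j^2$, we get $F^\circ\asymp\|x-x^\star\|^2$. Each bracket in (6) is a $C$-smooth function of $(z_{j-1},z_j)$, and $\lambda_j\le\lambda_{j-1}$. Hence $F^\circ$ is $C$-smooth.

Next, let $G_j=\lambda_j^{-1}\nabla_{x_j}F^\circ$ and $\beta_j=\lambda_{j+1}^2/\lambda_j^2\le1$. With gradients taken in $z_j$,

$$
G_j=-K_j\nabla w_j+(1-w_j)w_{j-1}\nabla p_j+\beta_j(1-w_{j+1})w_j\nabla p_{j+1}+\nabla q_j^2, \tag{9}
$$

where

$$
K_j=K+w_{j-1}p_j-\beta_j(1-w_{j+1})p_{j+1}\in[K-1,K+1].
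$$

Put $b_j=w_{j-1}\min\{1,\ell_j\}$ and $a_0=b_{T+1}=0$. We claim that, with constants independent of $K$,

$$
(K-1)a_j\le\|G_j\|+C(b_j+b_{j+1}), \tag{10}
$$

$$
b_j+q_j\le C(\|G_j\|+a_{j-1}+a_j). \tag{11}
$$

Inequality (10) is the triangle inequality applied to (9), since $q_j=0$ wherever $a_j>0$. If $\ell_j\le r/2$, then (11) holds because $q_j=0$ and $b_j\le\ell_j\le16a_j$.

If $\ell_j>r/2$, take the inner product of (9) with $(z_j-v_j)/\ell_j$. For $j\ge2$, the four terms are bounded as follows.

- The first is nonnegative by (8).
- The second is at least $c\,w_{j-1}\ell_je^{-\ell_j^2}-Ca_{j-1}$. This uses $1-w_j\ge c$, $\|A(z_{j-1})-v_j\|\le C\ell_{j-1}$ and (8).
- The third is at least $-Cw_j$, and hence at least $-Ca_j$.
- The fourth is at least $2q_j(\|z_j\|-1)/(\|z_j\|+1)\ge\frac23q_j$.

The positive contributions sum to at least $c(b_j+q_j)$, because $q_j\ge1$ when $\ell_j\ge4$. For $j=1$, the error $Ca_{j-1}$ is replaced by $C\|\phi(0)-v_1\|\le C\gamma_1$. Since $b_1\ge r/2$ in this case, a large enough $j_0$ absorbs this error. This proves (11).

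Now use the norm $\|a\|_\lambda^2=\sum_j\lambda_j^2a_j^2$, in which an index shift has operator norm at most $4/3$. Inequalities (10) and (11) give

$$
(K-1)\|a\|_\lambda\le C\|\nabla F^\circ\|+C\|a\|_\lambda .
$$

Taking $K$ large and using (11) again yields

$$
\|a\|_\lambda+\|b\|_\lambda+\|q\|_\lambda\le C\|\nabla F^\circ\|.
$$

For $j\le\min\{J,T\}$, we have $b_j\ge\min\{1,\ell_j\}/16$. This gives the first part of (7). The second follows from $F^\circ\le C\sum_j\lambda_j^2(\min\{1,\ell_j^2\}+q_j^2)$. The final claim follows from $\Lambda_J\le T\lambda_J^2$. ∎

## 5. Sampled Losses

### 5.1 Estimating the Risk from a Random Subset

A sample is specified by a *mask* $\xi\in\mathbb R^D$ with independent entries. With probability $1/(1+\nu)$, we set $\xi_k=\nu$ and call coordinate $k$ *seen*. Otherwise, $\xi_k=-1$. Thus $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2=\nu$.

The only part of $S_j$ that depends on $s$ is

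$$
\frac{\gamma_j^2}{D}\sum_k(H_{jk}-s_k)^2,\qquad\text{where } H_j=\frac{\sqrt D\,\pi(z_j)}{\gamma_j}.
$$

Blocks with $z_j\notin U$ will have no effect near $x$, and we omit them from the formulas below. Estimating each of these sums separately could multiply the variance by $T$. We instead use the most accurate block as a common control variate.

Let $h\mapsto\bar h$ be a smooth, nondecreasing, 1-Lipschitz clipping function. It equals $h$ for $|h|\le2\sqrt T$, has zero derivative for $|h|\ge4\sqrt T$, and acts on vectors coordinatewise. For weights $\theta\in[0,1]^T$, define

$$
N(h,y,s_k)=1-2s_kh+2\bar hy-y^2,\qquad Y(x,\theta)=\sum_l\theta_l\bar H_l,
$$

$$
e_j(x,\theta)=\frac{\gamma_j^2}{D}\sum_k\xi_k\,N\big(H_{jk},Y_k(x,\theta),s_k\big).
$$

On an unseen coordinate, the two contributions to $S_j+e_j$ combine as

$$
(h-s_k)^2-N(h,y,s_k)=h^2-2\bar hy+y^2 .
$$

Consequently, $S_j+e_j(x,\theta)$ depends only on the mask and the seen signs.

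Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. With $\mathbf 1_l$ denoting the $l$-th standard basis vector, choose the weights

$$
\chi_l=\zeta(z_l)\,\chi\Big(\frac{S_l+e_l(x,\mathbf 1_l)}{r^2}\Big),\qquad
\theta_l(x)=\chi_l\prod_{i>l}(1-\chi_i).
$$

They smoothly select the last block that appears to be correct. We define the loss $f$ by (6), with each $w_j$ replaced by

$$
\zeta(z_j)\,\psi\big(S_j+e_j(x,\theta(x))\big).
$$

The entire function $f$ is determined by the mask and the seen signs.

Let $F=\mathbb Ef$. Let $\theta^\circ(x)$ be the weights obtained by setting every $e_l$ to zero, and put

$$
Z(x)=-\sum_j\lambda_j^2K_j\,\psi'(S_j)\,(\nabla_xe_j)(x,\theta^\circ(x)).
$$

The gradient here is taken with the weights held fixed. The next lemma, proved in the Appendix, identifies $Z$ as the leading part of the gradient noise.

**Lemma 8 (Large-Dimension Limit).** *For every mask, $f(x^\star)=0$ and $\nabla f(x^\star)=0$. As $D\to\infty$ with $T$, $\nu$ and the scales fixed, we have, uniformly in $x$ and $s$,*

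$$
\|\nabla^2(F-F^\circ)(x)\|=o(1),
$$

$$
\mathbb E\|\nabla f(x)-\nabla F^\circ(x)-Z(x)\|^2\le o(1)\min\{1,\|x-x^\star\|^2\}.
$$

### 5.2 Variance Analysis

We now show that the control variate removes the dependence on $T$.

**Lemma 9 (Variance Bound).** *For every $x$, $\mathbb E\|Z(x)\|^2\le C\nu\min\{\|\nabla F^\circ(x)\|^2,\lambda_1^2\}$.*

**Proof.** Only indices with $S_j<r^2$ contribute to $Z$. We may assume there is one, and we let $m$ be the largest. Then $\theta^\circ$ is a probability vector supported on indices $l\ge m$ with $S_l<2r^2$. Since clipping is 1-Lipschitz and fixes $\pm1$,

$$
\|\bar H_l-s\|\le\|H_l-s\|\le\sqrt{DS_l}/\gamma_l. \tag{12}
$$

Writing $Y=Y(x,\theta^\circ)$, we therefore have $\eta:=\gamma_m\|Y-s\|/\sqrt D\le1$.

We use three further facts. The derivative of $x\mapsto H_l$ has norm at most $C\sqrt D/(\gamma_l\lambda_l)$. The product $\gamma_l\lambda_l$ grows by a factor of at least $3/2$ at each index. By (5) and (8), $|\psi'(S_j)|\sqrt{S_j}\le Ca_j$.

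Split $Z=Z_1+Z_2$ according to whether the derivative acts on the first or the second argument of $N$. For the first argument,

$$
|\partial_hN|\le2|y-s_k|+2\cdot\mathbb 1\{|h|>2\sqrt T\}\le2|y-s_k|+2|h-s_k|/\sqrt T .
$$

The terms of $Z_1$ lie in different blocks, so

$$
\mathbb E\|Z_1\|^2\le C\nu\sum_{j\le m}\lambda_j^2\psi'(S_j)^2\Big(\frac{\gamma_j^2\eta^2}{\gamma_m^2}+\frac{S_j}{T}\Big)
\le C\nu\Big(\lambda_m^2\eta^2+\max_j\lambda_j^2a_j^2\Big).
$$

For the second argument, $|\partial_yN|=2|\bar h-y|$. With the weights fixed, the derivative of $x\mapsto Y$ has norm at most $C\sqrt D/(\gamma_m\lambda_m)$. By (12), the $j$-th term of $Z_2$ has root mean square at most

$$
C\sqrt\nu\,\frac{\lambda_j^2\gamma_j^2|\psi'(S_j)|}{\gamma_m\lambda_m}\Big(\frac{\sqrt{S_j}}{\gamma_j}+\frac{\eta}{\gamma_m}\Big)
\le C\sqrt\nu\,(2/3)^{m-j}(\lambda_ja_j+\lambda_m\eta).
$$

Summing over $j\le m$ gives

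$$
\mathbb E\|Z\|^2\le C\nu\Big(\lambda_m^2\eta^2+\max_j\lambda_j^2a_j^2\Big)\le C\nu\lambda_1^2 .
$$

In view of (7), it remains to show that $\lambda_m\eta\le C\|\nabla F^\circ\|$. If $J\le T$, then $m\ge J-1$, so $\lambda_m\le\frac43\lambda_J$. If $J=T+1$, then $m=T$ and $Y=\bar H_T$, so $\eta\le\sqrt2\,\ell_T$. In both cases, (7) gives the bound. ∎

### 5.3 What the Samples Leave Undetermined

**Proof of Proposition 2.** The family is indexed by $s\in\{-1,1\}^D$. Integrating the Hessian bound of Lemma 8 from $x^\star$ gives

$$
|F-F^\circ|\le o(1)\|x-x^\star\|^2,\qquad \|\nabla F-\nabla F^\circ\|\le o(1)\|x-x^\star\|.
$$

By Lemma 7, for large $D$ these are at most $\frac12F^\circ$ and $\frac12\|\nabla F^\circ\|$, respectively. Parts 1 and 2 now follow from Lemma 7 and $\|x^\star\|^2=\Lambda_1$.

For part 3, note that $V\le\mathbb E\|\nabla f-\nabla F^\circ\|^2$. For large $D$, Lemma 7 shows that the remainder in Lemma 8 is at most $\nu\min\{\|\nabla F^\circ\|^2,\lambda_1^2\}$. Lemma 9 bounds the leading term.

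For part 4, we may assume $n\le\nu T$, since otherwise the sum is empty. Give the estimator all $n$ masks and all seen signs. These determine its losses. Each coordinate is unseen in every sample independently with probability

$$
(1+1/\nu)^{-n}\ge e^{-n/\nu}\ge e^{-T}.
$$

For large $D$, Chebyshev's inequality shows that, with probability at least $1/2$, the unseen fraction is at least $\frac12e^{-n/\nu}$.

Condition on such data, and let $\tilde s$ be $s$ with every unseen sign reversed. The two parameters are equally likely, and $\|u-\tilde u\|^2\ge2e^{-n/\nu}$. For $j\ge j_0+n/\nu$, we therefore have $\gamma_j\|u-\tilde u\|\ge1$. Lemma 6 gives

$$
\|x^\star-\tilde x^\star\|^2\ge\frac12\sum_{j\ge j_0+n/\nu}\lambda_j^2 .
$$

Any output is at least half this distance from one of the two minimizers. Hence it is that far from the true minimizer with conditional probability at least $1/2$. The bound $F(x)\ge c\|x-x^\star\|^2$ completes the proof. ∎

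## 6. Related Work

### 6.1 Rates for Stochastic Gradient Methods

The upper bound in Theorem 1 is a standard SGD analysis, included for completeness. For PL risks, see Karimi et al. (2016), Vaswani et al. (2019) and Khaled and Richtárik (2023). The exponent in Corollary 4 appears in the upper bounds of Fontaine et al. (2021) and Fatkhullin et al. (2022). The case $\alpha=1$ underlies the $\varepsilon^{-3}$ policy gradient guarantee of Yuan et al. (2022). Our contribution is the matching lower bound. It concerns these abstract assumptions, and a particular application may have further structure.

Under mean-squared smoothness of the losses, variance reduction removes $\kappa$ from the leading term of (1), up to a logarithm (Li et al., 2021). Corollary 3 shows that this improvement is impossible without an additional assumption, even with unrestricted data reuse.

### 6.2 Oracle Lower Bounds

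Yue et al. (2023) prove an $\Omega(\kappa\log(1/\varepsilon))$ bound on gradient queries for PL functions, and Bai et al. (2024) treat finite sums. Masiha et al. (2024) prove stochastic first-order lower bounds of order $\varepsilon^{-2/\alpha}$ under gradient domination. Arjevani et al. (2023) obtain the rate of Corollary 5 for a bounded number of gradient queries per sample, in a dimension that grows with that number. Chen et al. (2026) allow samples to be revisited but charge for every derivative evaluation.

All these results restrict access to the losses. Ours counts only samples, so it covers empirical risk minimization and multi-pass methods of any order.

### 6.3 Statistical Bounds

Foster et al. (2019) distinguish sample complexity from oracle complexity and nearly determine both for stationarity with convex losses. Foster et al. (2018) derive risk bounds under gradient domination from uniform convergence of gradients in structured models. Charles and Papailiopoulos (2018) and Lei and Ying (2021) obtain stability bounds by imposing the PL inequality on empirical risks. We impose it only on the population risk, which is the hypothesis used in (1).

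### 6.4 Ingredients of the Construction

The gated chain follows Carmon et al. (2020), and shrinking its links to obtain the PL inequality follows Yue et al. (2023). Coordinates missed by every sample appear in Shalev-Shwartz et al. (2009), where they defeat empirical risk minimization. Here, repeated magnification makes them an obstacle for every estimator. The encoding uses Fourier features (Rahimi and Recht, 2007) and nearest-point projection (Federer, 1959). The control variate is similar to those used for coordinate-sampled gradients by Hanzely et al. (2018). The final step is Le Cam's two-point argument.

## 7. Conclusions

We characterized the dimension-free sample complexity of smooth, gradient-dominated stochastic optimization. In the regimes of Table 1, one pass of SGD uses the optimal number of samples up to an absolute constant.

| Risk | Noise regime | Sample complexity |
|---|---|---|
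| PL | $\sigma=0$, $\rho\ge1$ | $\kappa\rho\log(\Delta/\varepsilon)$ |
| PL | $\rho=0$, $\sigma^2\ge\mu\varepsilon\log(\Delta/\varepsilon)$ | $\kappa\sigma^2/(\mu\varepsilon)$ |
| Exponent $1\le\alpha<2$ | $\sigma>0$, small $\varepsilon$ | $L\sigma^2\tau^{4/\alpha}\varepsilon^{-(4-\alpha)/\alpha}$ |

*Table 1: Minimax sample complexities over all estimators.*

Two limitations remain. The dimension of our instances is finite but at least exponential in the chain length, and we have not determined how small it can be. We also do not settle the problem when every individual loss is required to be $L$-smooth.

## Appendix A

### A.1 Proof of Lemma 6

Let $\omega\in\mathbb R^D$ have independent coordinates, each a sum of $n_0\ge100R^2$ independent uniform signs divided by $\sqrt{n_0}$. Define the finite vector

$$
\phi(y)=\Big(\sqrt{\Pr(\omega)}\,\big(\cos\langle\omega,y\rangle,\ \sin\langle\omega,y\rangle\big)\Big)_\omega .
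$$

It has unit norm. For a unit vector $v$, we have $\|\partial_v^k\phi\|^2=\mathbb E\langle\omega,v\rangle^{2k}$. This equals one for $k=1$ and is at most $(2k-1)!!$ in general. Thus $\phi'$ is an isometry, and polarization bounds the first four derivatives by $C$.

If $y$ and $\tilde y$ have norm at most $5R$, then

$$
\langle\phi(y),\phi(\tilde y)\rangle=\prod_k\cos^{n_0}\Big(\frac{y_k-\tilde y_k}{\sqrt{n_0}}\Big)\le e^{-\|y-\tilde y\|^2/2}.
$$

This proves part 2, even for radius $5R$.

Let $U$ consist of the points $z$ with $\|z-\phi(y_0)\|<4r_0$ for some $\|y_0\|\le4R$. For such $z$, every minimizer of $\frac12\|z-\phi(y)\|^2$ over $\|y\|\le5R$ lies within $12r_0$ of $y_0$. On that ball, the Hessian is

$$
I-\langle z-\phi(y),\phi''(y)\rangle\succeq\tfrac12I,
$$

provided $r_0$ is small. The minimizer is therefore unique and interior. Call it $\pi(z)$.

The implicit function theorem applies to $\phi'(y)^\top(z-\phi(y))=0$. Differentiating this equation up to three times expresses the derivatives of $\pi$ through the inverse Hessian, the residual $z-\phi(y)$, and the first four derivatives of $\phi$. These are all bounded by absolute constants. At $z=\phi(y)$, the first derivative is $\phi'(y)^\top$.

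Finally, with $\chi$ as in Section 5.1, set

$$
\zeta(z)=\chi\Big(\frac{\|z-\phi(\pi(z))\|^2}{r_0^2}\Big)\,\chi\Big(\frac{\|\pi(z)\|^2}{4R^2}\Big).
$$

Its support lies within $2r_0$ of $\phi(\{\|y\|\le3R\})$, so it extends smoothly by zero. The remaining properties follow from this formula and the bounds above. ∎

### A.2 Proof of Lemma 8

In this proof, constants in $O(\cdot)$ may depend on $T$, $\nu$ and the scales. They do not depend on $D$, $x$, $s$, $\theta$, the mask, or the unit direction $v$. We call a random quantity *small* if its root mean square is uniformly $o(1)$.

Write $H_{\cdot k}=(H_{lk})_l$ and

$$
e_j(x,\theta)=\frac1D\sum_k\xi_k\,n_j(H_{\cdot k},\theta,s_k).
$$

The function $n_j$ is the sum of a linear function of $H_{jk}$ and a bounded function. Its derivatives of orders one to three are $O(1)$. By Lemma 6,

$$
\sum_k\|\partial_v^iH_{\cdot k}\|^2=O(D)\qquad(i=0,1,2).
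$$

Cauchy–Schwarz and independence of the mask entries now give two facts.

- For every mask, $e_j$ and its derivatives in $(x,\theta)$ of order at most two are $O(1)$, and they are $O(1)$-Lipschitz in $\theta$.
- For fixed $\theta$, the quantities $e_j$, $\partial_ve_j$, $\partial_\theta e_j$, $\partial_v\partial_\theta e_j$ and $\partial_\theta^2e_j$ have mean zero and variance $O(1/D)$. The quantity $\partial_v^2e_j$ has mean zero.

It follows that $\theta(x)-\theta^\circ(x)$ is small, and that the first two derivatives of $\theta(x)$ are $O(1)$. Put $\hat e_j(x)=e_j(x,\theta(x))$. This function and its first two derivatives are $O(1)$. By the Lipschitz bounds, we can replace $\theta(x)$ by $\theta^\circ(x)$ in any of the derivatives of $e_j$ above at the cost of a small error. The chain rule then shows that

$$
\hat e_j,\qquad\partial_v\hat e_j,\qquad\partial_v^2\hat e_j-(\partial_v^2e_j)(x,\theta^\circ) \tag{13}
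$$

are all small.

We have $f-F^\circ=\Psi(x,\hat e)-\Psi(x,0)$, where $\Psi$ is (6) without the $q_j^2$ terms and with $e_j$ added to $S_j$. On the bounded range of $\hat e$, the first three derivatives of $\Psi$ are $O(1)$. Also, $\partial_{e_j}\Psi(x,0)=-\lambda_j^2K_j\psi'(S_j)$. By (13),

$$
\partial_v^2(f-F^\circ)-\sum_j\partial_{e_j}\Psi(x,0)\,(\partial_v^2e_j)(x,\theta^\circ)
$$

is small. The subtracted sum has mean zero, which proves the Hessian claim.

At $x^\star$, every $H_l$ equals $s$. The function $N$ and its derivatives in $h$ and $y$ vanish at $h=y=s_k$. Hence $S_T+e_T(x,\mathbf 1_T)$ vanishes at $x^\star$. Since it is $O(1)$-Lipschitz nearby, we have $\theta=\theta^\circ=\mathbf 1_T$ on a ball about $x^\star$ whose radius is independent of $D$ and the mask. Consequently, $\hat e$ and $\nabla\hat e$ vanish at $x^\star$, and so do $f$ and $\nabla f$.

Finally, the chain rule gives

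$$
\|\nabla f-\nabla F^\circ-Z\|=O\big(\|\hat e\|+\|\theta-\theta^\circ\|+\|\partial_\theta e(x,\theta)\|\,\|\nabla\theta\|\big).
$$

The right-hand side is small everywhere. On the ball just described, its last two terms vanish. Integrating the bound on $\partial_v\hat e$ along the segment from $x^\star$ shows that the first has root mean square $o(1)\|x-x^\star\|$. This proves the remaining claim. ∎

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Bai, Y. Liu and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *ICML*, 2024.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.

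Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

I. Fatkhullin, J. Etesami, N. He and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 1959.

X. Fontaine, V. De Bortoli and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

D. J. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 2012.

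F. Hanzely, K. Mishchenko and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023.

Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.

Z. Li, H. Bao, X. Zhang and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash and P. Thiran. Complexity of minimizing projected-gradient-dominated functions with stochastic first-order oracles. arXiv preprint, 2024.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.

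A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

R. Yuan, R. M. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
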